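\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Dmld}{\mathcal{D}_{\mathrm{MLD}}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\favg}{f_{\mathrm{avg}}}

\begin{document}
\title{A Short Proof of the Optimal Four-Symbol Binary Composite DNA
Alphabet under Maximum Likelihood Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the problem of choosing four mixtures of two
nucleotides so that the smallest success probability of the maximum
likelihood decoder, given $n$ independent reads, is as large as possible.
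Cohen and Yaakobi treated this problem by transforming an arbitrary
alphabet into a symmetric one that contains both pure symbols. We replace
these transformations by a look at how a single output is decoded. For
every $n\ge3$, this gives a short proof that $\{0,\alpha,1-\alpha,1\}$ is
optimal, where $1/\alpha=1+\binom{n-1}{k}^{1/k}$ and
$k=\lfloor (n-1)/2\rfloor$. For odd $n$ this is their theorem, and we
extend it to all deterministic decoders. For even $n\ge4$ it corrects
their value of $\alpha$, which we show is not optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

Writing is the expensive step in DNA storage, so every synthesis cycle
should carry as much information as possible. \emph{Composite
DNA}~\cite{Anavy,Choi} uses the fact that each strand is produced in many
copies, and stores a mixture of nucleotides in every position. A read
reveals one random nucleotide of the mixture, and the receiver has to
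identify the mixture from a limited number of reads. For two nucleotides
this is the binomial channel. Inputs that maximize mutual information are
studied in~\cite{Favano} for that channel and in~\cite{KYW} for more
nucleotides.

Cohen and Yaakobi~\cite{CY} asked instead which alphabet of a given size
maximizes the probability of correct decoding. The concluding theorem of
their paper, which we regard as its main result, gives a binary alphabet
of size four that maximizes the minimum success probability of the maximum
likelihood decoder. Their proof, the only one we know of, has three
stages. An exchange argument inserts the pure symbols into the alphabet. A
reflection argument then makes the alphabet symmetric. Finally, the one
remaining parameter is optimized by differentiation. The first two stages
take up two appendices with more than a dozen lemmas, since they must
track how the decoding regions change when the alphabet does.

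This work removes the first two stages. The decoder is a monotone function
of the observed count. Hence, whichever way it decodes the middle count,
one of the two inner symbols is confined to one side of the middle and
also loses the extreme count on that side. This bounds every alphabet
directly by a function of one variable. The monotonicity is an instance of
the classical monotone likelihood ratio property~\cite{KR}, and decoding
regions are described by thresholds in~\cite[Appendix~B]{CY} as well. The
final differentiation is, for odd $n$, that of~\cite{CY}. Both are proved
here in full. Our contribution is the direct bound that connects them.

One part of the theorem cannot be proved as printed in the May 2025 arXiv
version of~\cite{CY}, because its formula is incorrect for every even
number of reads $n\ge4$. We prove the printed statement for odd $n\ge3$.
For even $n\ge4$ we prove the statement with the correct formula and
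disprove the printed one.

Section~\ref{sec:defs} defines the channel and the problem.
Section~\ref{sec:MLD} proves the monotonicity of the decoder, and
Section~\ref{sec:binary} completes the proof of the theorem. The remaining
sections are not needed for that proof. Section~\ref{sec:any} treats
arbitrary deterministic decoders for odd $n$, and Section~\ref{sec:more}
shortens the proofs of two other results of~\cite{CY}.

\section{The Binary Composite DNA Channel}\label{sec:defs}

A \emph{binary composite symbol} is a distribution $(x,1-x)$ on two
letters, which we identify with $x\in[0,1]$. The receiver gets $n$
independent samples from this distribution, and the \emph{output} is the
number of occurrences of the first letter. Thus, the output
$i\in\{0,\dots,n\}$ has probability
\[
b_i(x)\triangleq\binom ni x^i(1-x)^{n-i},
\]
where $0^0=1$. For a set $A$ of outputs, let
$\bP_x(A)\triangleq\sum_{i\in A}b_i(x)$.

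A \emph{$(4,2)$-composite code} is a set $\cC$ of four binary composite
symbols, and a \emph{decoder} is a function $\cD:\{0,\dots,n\}\to\cC$. The
\emph{decoding region} of $c\in\cC$ is $\DR(c)\triangleq\cD^{-1}(c)$, and
the \emph{minimum success probability} is
\[
\fmin(\cC,n,\cD)\triangleq\min_{c\in\cC}\bP_c(\DR(c)).
\]
The \emph{maximum likelihood decoder} (MLD), denoted by $\Dmld$, maps $i$
to a symbol $c\in\cC$ that maximizes $b_i(c)$. Ties are broken
lexicographically in~\cite{CY}. Our statements hold for every
tie-breaking rule.

\begin{problem}\label{prob:main}
Given $n$, find a $(4,2)$-composite code $\cC$ that maximizes
$\fmin(\cC,n,\Dmld)$.
\end{problem}

Under the convention adopted at the end of~\cite[Section~V]{CY}, the
solutions of Problem~\ref{prob:main} form the set
$\mathrm{OPT}^n_{\min}(4,2)$. If $n\le2$, there are fewer outputs than
symbols, so every code has $\fmin=0$ and is trivially optimal. For
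$n\ge3$, denote
\[
k\triangleq\Big\lfloor\frac{n-1}{2}\Big\rfloor,\qquad
\beta\triangleq\binom{n-1}{k}^{1/k},\qquad
\alpha\triangleq\frac1{1+\beta}.
\]
Since $1\le k\le n-2$, we have $\beta>1$ and $0<\alpha<\frac12$. Lastly,
let $L\triangleq\{1,\dots,k\}$, $R\triangleq\{n-k,\dots,n-1\}$, and
\[
g(x)\triangleq\bP_x(L)=\bP_{1-x}(R),
\]
where the second equality follows from $b_i(x)=b_{n-i}(1-x)$.

\section{Monotonicity of the Maximum Likelihood Decoder}\label{sec:MLD}

The following lemma is all we need to know about the MLD of a general
code.

\begin{lemma}\label{lm:mono}
For every $(4,2)$-composite code, $\Dmld(i)$ is nondecreasing in $i$.
\end{lemma}
\begin{proof}
Suppose that $i<j$, but $y=\Dmld(i)$ is larger than $x=\Dmld(j)$. The code
has a symbol in $(0,1)$, so the maximal likelihoods $b_i(y)$ and $b_j(x)$
are positive. As $i<n$ and $j>0$, this forces $0<x<y<1$. The choices of
the decoder give $b_i(y)b_j(x)\ge b_i(x)b_j(y)$, that is,
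\[
\Big(\frac{x}{1-x}\Big)^{j-i}\ge\Big(\frac{y}{1-y}\Big)^{j-i},
\]
which contradicts $x<y$.
\end{proof}

\section{Optimal Binary Alphabets of Size Four}\label{sec:binary}

We first find the maximum of $g$.

\begin{lemma}\label{lm:max}
For $n\ge3$, the unique maximizer of $g$ on $[0,1]$ is $\alpha$.
\end{lemma}
\begin{proof}
For $1\le i\le k$ it holds that
\[
b_i'(x)=n\binom{n-1}{i-1}x^{i-1}(1-x)^{n-i}
-n\binom{n-1}{i}x^{i}(1-x)^{n-1-i}.
\]
The sum over $i$ telescopes to
\[
g'(x)=n(1-x)^{n-1-k}\big((1-x)^k-(\beta x)^k\big),
\]
which is positive on $(0,\alpha)$ and negative on $(\alpha,1)$.
\end{proof}

The next theorem solves Problem~\ref{prob:main}.

\begin{theorem}\label{th:main}
Let $n\ge3$. Every $(4,2)$-composite code $\cC$ satisfies
\[
\fmin(\cC,n,\Dmld)\le g(\alpha),
\]
and equality holds for $\cC=\{0,\alpha,1-\alpha,1\}$.
\end{theorem}
\begin{proof}
Let $c_1<c_2<c_3<c_4$ be the symbols of $\cC$. By Lemma~\ref{lm:max}, the
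upper bound follows once we show that
\begin{equation}\label{eq:bound}
\fmin(\cC,n,\Dmld)\le\max\{g(c_2),\,g(1-c_3)\}.
\end{equation}
If some decoding region is empty, the left side is $0$. Otherwise,
Lemma~\ref{lm:mono} gives $\Dmld(0)=c_1$ and $\Dmld(n)=c_4$. Now consider
the output $k+1$ and apply Lemma~\ref{lm:mono} again.
\begin{itemize}
\item If $\Dmld(k+1)\ge c_3$, then $\DR(c_2)\subseteq L$. Hence, the
success probability of $c_2$ is at most $g(c_2)$.
\item If $\Dmld(k+1)\le c_2$, then
$\DR(c_3)\subseteq\{k+2,\dots,n-1\}\subseteq R$, because $n\le2k+2$.
Hence, the success probability of $c_3$ is at most $g(1-c_3)$.
\end{itemize}
This proves~\eqref{eq:bound}.

Next, let $\cC=\{0,\alpha,1-\alpha,1\}$. The outputs $0$ and $n$ are
decoded to the symbols $0$ and $1$, so these symbols never fail. For
$i\in L$ we have $b_i(0)=b_i(1)=0$ and
$b_i(\alpha)/b_i(1-\alpha)=\beta^{n-2i}>1$. Therefore
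$L\subseteq\DR(\alpha)$, and in the same way $R\subseteq\DR(1-\alpha)$.
Both inner symbols thus succeed with probability at least $g(\alpha)$.
\end{proof}

We now compare Theorem~\ref{th:main} with~\cite[Section~VII]{CY}. The code
given there is $\tilde\cC=\{0,\tilde\alpha,1-\tilde\alpha,1\}$, where
$\tilde\alpha=1/(1+\tilde\beta)$ and
\[
\tilde\beta^{\,m}=
\begin{cases}
\frac{m+1}{2m+1}\binom{2m+1}{m}=\binom{2m}{m}, & n=2m+1,\\[4pt]
\frac{m+1}{2m+1}\binom{2m}{m-1}=\frac{2m}{2m+1}\binom{2m-1}{m-1}, & n=2m.
\end{cases}
\]
For odd $n\ge3$ we have $k=m$ and $\tilde\beta=\beta$, so the two codes
coincide. For even $n$ the situation is different.

\begin{corollary}\label{cor:even}
For every even $n\ge4$, the code $\tilde\cC$ is not a solution of
Problem~\ref{prob:main}.
\end{corollary}
\begin{proof}
Here $k=m-1$ and $\beta^{m-1}=\binom{2m-1}{m-1}\ge3$, so
$1<\tilde\beta^{\,m}<\beta^{m-1}<\beta^m$. It follows that
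$\alpha<\tilde\alpha<\frac12$. By~\eqref{eq:bound} and Lemma~\ref{lm:max},
$\fmin(\tilde\cC,n,\Dmld)\le g(\tilde\alpha)<g(\alpha)$.
\end{proof}

\begin{example}
For $n=4$ we have $g(x)=4x(1-x)^3$. The code $\{0,\frac14,\frac34,1\}$
attains $\fmin=\frac{27}{64}\approx0.422$. The code $\tilde\cC$ has
$\tilde\alpha=1/(1+\sqrt{12/5})\approx0.392$ and attains only
$g(\tilde\alpha)\approx0.352$.
\end{example}

The limit found in~\cite{CY} is not affected by the correction. Since
$2^{n-1}/n\le\binom{n-1}{k}\le2^{n-1}$, we have $\beta\to4$ as
$n\to\infty$, and the code of Theorem~\ref{th:main} tends to
$\{0,\frac15,\frac45,1\}$.

\section{Arbitrary Decoders for an Odd Number of Reads}\label{sec:any}

For a fixed code, the MLD need not maximize
$\fmin$~\cite[Section~V]{CY}. Nevertheless, for odd $n$ nothing is gained
by optimizing the code and the decoder together. The proof uses the
weighted comparison of likelihoods that underlies the Neyman--Pearson
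lemma~\cite{NP}.

\begin{theorem}\label{th:any}
Let $n\ge3$ be odd. For every $(4,2)$-composite code $\cC$ and every
deterministic decoder $\cD$, it holds that $\fmin(\cC,n,\cD)\le g(\alpha)$.
\end{theorem}
\begin{proof}
Choose symbols $x<y$ in $\cC\setminus\{\cD(0),\cD(n)\}$. Their decoding
regions are disjoint subsets of $\{1,\dots,n-1\}$, which for odd $n$ is
the disjoint union of $L$ and $R$. If $x=0$ or $y=1$, then $\fmin=0$.
Otherwise, the ratio $b_i(x)/b_i(y)$ is positive and decreasing in $i$.
Let $\lambda$ be its value at $i=k$. Then
\begin{align*}
(1+\lambda)\fmin(\cC,n,\cD)
&\le\bP_x(\DR(x))+\lambda\bP_y(\DR(y))
\le\sum_{i=1}^{n-1}\max\{b_i(x),\lambda b_i(y)\}\\
&=g(x)+\lambda g(1-y)\le(1+\lambda)g(\alpha).\qedhere
\end{align*}
\end{proof}

We do not claim the analogue of Theorem~\ref{th:any} for even $n$.

\section{Alphabets of Size $q+1$ and the Coverage Depth}\label{sec:more}

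The first step of the last proof also recovers the optimal alphabet of
size $q+1$ from~\cite[Section~VI]{CY}, without the exchange argument used
there. A symbol is now a distribution $\rho=(\rho_1,\dots,\rho_q)$, and
the output is the vector of letter counts in $n$ independent samples.
Denote by $\favg$ the success probability averaged over the symbols of the
code.

\begin{theorem}[\cite{CY}]
Let $q\ge2$ and $n\ge1$. For every code of $q+1$ symbols over $q$ letters
and every deterministic decoder,
\[
\fmin\le1-q^{1-n},\qquad \favg\le1-\frac{q^{1-n}}{q+1}.
\]
Under the MLD, the $q$ point masses together with the uniform distribution
attain both bounds.
\end{theorem}
\begin{proof}
Call an output \emph{constant} if all $n$ samples agree. There are $q$
such outputs, so some symbol $\rho$ has none of them in its decoding
region. This symbol fails with probability at least $\sum_j\rho_j^n$,
which is at least $q^{1-n}$ by convexity. Both bounds follow. In the
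stated code, the MLD maps each constant output to its point mass and all
other outputs to the uniform distribution. Hence only the uniform
distribution can fail, and it does so with probability $q^{1-n}$.
\end{proof}

Lastly, consider a strand with $\ell$ positions, each holding a uniform
mixture of $\omega$ letters. Every read samples all positions, and all
samples are independent. Let $E(\ell,\omega)$ be the expected number of
reads until every position has shown all of its letters. The following
formula is derived in~\cite[Section~III]{CY} through the maximum-minimums
identity. That step can be omitted, and the rest of their argument then
takes three lines.

\begin{theorem}[\cite{CY}]
For all positive integers $\ell$ and $\omega$,
\[
E(\ell,\omega)=\sum_{t=0}^\infty\big(1-(1-\gamma_t)^\ell\big),
\qquad\text{where}\quad
\gamma_t\triangleq\sum_{j=1}^{\omega}(-1)^{j+1}\binom{\omega}{j}
\Big(1-\frac j\omega\Big)^t.
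\]
\end{theorem}
\begin{proof}
By inclusion--exclusion, $\gamma_t$ is the probability that a given
position still misses a letter after $t$ reads. The positions are
independent, so more than $t$ reads are needed with probability
$1-(1-\gamma_t)^\ell$. Summing over $t\ge0$ gives the expectation.
\end{proof}

\end{document}
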